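# Policy Library Size and the Price of a Single Robust Policy in Multi-Agent MDPs Under Probabilistic Agent Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner facing agent dropout can prepare one policy for each of the $2^N$ realizations of the system. Fiscko, Kar, and Sinopoli proposed that a single robust policy attains the same expected value. This work determines how far the number of policies can actually be reduced. We study multi-agent Markov decision processes (MDPs) in which $N$ uncontrolled sensors with independent, memoryless states each remain with probability $\beta$, and all other agents are reliable. Policies are stationary and read a state whose missing entries have been filled in. When these entries are drawn from their stationary law, the worst-case number of policies grows with exponent $h(\beta)$, the binary entropy. At any smaller exponent, there is a system of binary agents on which every library of policies earns an arbitrarily small fraction of the optimum. If the sensors have $k$ states and the planner may design a fill-in that ignores the current state, the exponent becomes $\max\{0,h(\beta)-(1-\beta)\log_2k\}$. We then consider one-layer systems, where each reliable agent has two controls, reads only sensors, and is rewarded for its own state. With stationary fill-in and $\beta\ge1/2$, the worst-case loss per step of the best single policy tends to exactly $1/8$, and no subexponential library does better. For these systems we also find the loss at every exponent below $h(\beta)$, up to a factor of $4.4$.

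## 1 Introduction

A central planner (CP) usually designs its policy for a fixed set of agents. When some of them leave, the states and dynamics change, and there may be no time to plan again. The CP must then rely on policies prepared in advance. Preparing one for every possible set of survivors is safe but takes $2^N$ policies, so it is important to know how many are really needed.

### 1.1 Agent Dropout and Policy Libraries

Fiscko, Kar, and Sinopoli model dropout by averaging the removed agents out of the dynamics [1], [2]. For independent dropout, they introduce a single *robust MDP* and state that one policy attains the expected optimal value [1, Theorem 3]:

$$\max_\pi \mathbb E_W V^\pi(x|W)=\mathbb E_W V^*(x|W),\tag{1}$$

where $W$ is the set of survivors. If a policy may take $W$ as an input, then (1) is trivial, but such a policy is just the list of all $2^N$ solutions. We study the case of interest, where the policy is a function of the pre-dropout state.

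Small sets of policies for uncertain MDPs have been studied as committees [3], $k$-adaptable policies [4], and portfolios [5]. These works give algorithms and hardness results for finding a good set on a given instance. We ask instead what size the structure of dropout forces, and we know of no earlier lower bound for that question.

A related issue arises in prediction with missing data. For covariates with a density, almost every deterministic imputation allows one predictor to be Bayes optimal, because the completed vector reveals which entries were missing [6]. On finite state spaces, we will see that the analogous effect has a threshold in the number of local states.

### 1.2 Main Contributions

We work with *sensor networks*, a subclass of the model in [1] for which the marginalization theorem of that paper is exact. Our lower bounds therefore also hold for the full model.

First, we show that (1) fails and find the exact worst-case exponent of the number of policies required (Theorems 1 and 2). With the marginalization of [1] and $\beta=1/2$, the count $2^N$ can be improved only by a subexponential factor. We also find the exact exponent when the CP designs a state-independent fill-in.

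Second, we analyze *one-layer* networks with binary controls, under marginalization and for $\beta\ge1/2$. Here one policy always comes within $1/8$ per step of the optimum, while any smaller loss requires exponentially many policies in the worst case. Theorem 3 gives the tradeoff between size and loss up to a universal factor. The upper bound $1/8$ is classical: it is the nearest-neighbor argument of Cover and Hart [7], and the policy is a one-sample rule from minimax-regret treatment choice [8]. Our contributions are the matching example, which defeats every subexponential library even though the model is known, and the tradeoff.

Section 2 defines the model and Section 3 states the problems. General networks are treated in Section 4 and one-layer networks in Section 5. Section 6 gives numerical values.

## 2 Preliminaries

### 2.1 Multi-Agent MDPs

As in [1], every agent has a finite state and receives its own control from the CP. Given the current joint state and the controls, the agents move independently. The reward is a sum of nonnegative local rewards, and $\gamma\in(0,1)$ is the discount factor.

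**Assumption 1 (Sensor network).** There are $N$ *sensors*, with joint state $x$, and finitely many *core agents*, with joint state $s$.

- At each step, sensor $i$ redraws its state from a fixed law $\mu_i$, regardless of the past and the controls. Sensors earn no reward.
- Core agent $c$ has arbitrary transitions $p(s_c'|x,s,\alpha_c)$ and reward $r_c(s_c,\alpha_c)$. With $\rho_c=\max r_c$, the rewards are normalized so that $\sum_c\rho_c\le1$.

Write $\mu=\bigotimes_i\mu_i$. Initially $x\sim\mu$, and $s$ is drawn independently from a given law. All our examples have local state spaces of equal size and strictly positive transition probabilities. They are thus ergodic under every policy, as [1] requires.

### 2.2 Typical Realizations

Fix $\beta\in(0,1)$ and put $\delta=1-\beta$. Let $W\subseteq[N]$ contain each sensor independently with probability $\beta$. We identify $W$ with its indicator vector $(w_i)$ and write $d$ for Hamming distance. Here $\log$ is to base two, and asymptotic notation refers to $N\to\infty$.

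Call $W$ *typical* if $\big||W|-\beta N\big|\le N^{2/3}$. We use the following standard facts [9].

**Lemma 1.** $W$ is typical with probability $1-o(1)$, and each typical realization has probability $2^{-h(\beta)N+o(N)}$. Hence there are $2^{h(\beta)N+o(N)}$ typical realizations. For fixed $R<h(\beta)$, any set of at most $2^{RN}$ realizations has probability $o(1)$, uniformly over such sets. A Hamming ball of radius $\theta N$, with $\theta\le1/2$, has at most $2^{h(\theta)N}$ points.

## 3 Problem Statement

### 3.1 Probabilistic Agent Dropout

The sensors outside $W$ drop out permanently, and the core agents remain. Realization $W$ is an MDP with state $(x_W,s)$. Its joint transition kernel is the original one averaged over $x_{-W}\sim\mu_{-W}$. Equivalently, the dropped sensors continue to drive the core with fresh draws that the CP cannot see.

This is the joint marginalization of [1], because $\mu$ is the stationary law of the sensors under every policy. A policy that ignores the dropped sensors generates the same process before and after dropout, so [1, Theorem 1] holds exactly.

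All values are multiplied by $1-\gamma$, so that they lie in $[0,1]$. Let $v_W^*$ be the optimal value of realization $W$.

### 3.2 Policy Libraries

A *policy* is a stationary randomized rule $\pi(\alpha|y,s)$ on the pre-dropout state space. To run it after dropout, the missing entries must be supplied.

**Definition 1.** A *fill-in rule* assigns to each $W$ a law $\nu_W$ on the states of the dropped sensors. At each step, the policy reads $y$, where $y_W=x_W$ and $y_{-W}$ is a fresh independent draw from $\nu_W$. Under *marginal fill-in*, $\nu_W=\mu_{-W}$. Under *designed fill-in*, the CP chooses the laws $\nu_W$ freely.

Marginal fill-in is the averaging over $x_{-W}$ in the robust policy formula of [1, Theorem 2]. A designed rule may depend on $W$ and on the model, but not on the current state.

**Definition 2.** Let $v_W(\pi)$ be the value of $\pi$ on realization $W$. A *library* is a finite set $\mathcal L$ of policies, and its *gap* is

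$$\Gamma(\mathcal L)=\mathbb E_W\Big[v_W^*-\max_{\pi\in\mathcal L}v_W(\pi)\Big].$$

Thus the CP knows the model, observes $W$, and selects the best policy that it has prepared. Identity (1), with a policy valid for all initial states as in [1], would give a library of size one with zero gap. We address two questions.

**Problem 1:** Find the exponential growth rate of the library size needed to make the gap small in every sensor network.

**Problem 2:** For a class of networks where one policy has a nontrivial guarantee, find that guarantee and the cost of improving it.

## 4 Library Size for General Networks

In this section the sensors have $k\ge2$ states. Define the critical rate

$$R_c=\begin{cases}h(\beta)&\text{for marginal fill-in},\\ h(\beta)-\delta\log k&\text{for designed fill-in}.\end{cases}$$

### 4.1 Lower Bound

The construction repeatedly asks the CP to report the states of a few randomly chosen sensors. To pass, it must know which of them survive. We show that one policy, on one input, can pass for only a few Hamming balls of realizations. This step adapts the list-decoding argument for direct product codes [10].

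**Theorem 1 (Libraries Below the Critical Rate).** Fix $\beta,\gamma,\varepsilon\in(0,1)$, $k\ge2$, either type of fill-in, and $0\le R<R_c$. For all large $N$, there is a sensor network with $O(\log N)$ core agents, in which every agent has $k$ states and at most $k$ controls, such that

$$\mathbb E_W v_W^*\ge(1-\varepsilon)\gamma^2,\qquad \mathbb E_W\max_{\pi\in\mathcal L}v_W(\pi)\le\varepsilon\gamma^2$$

for every library with $|\mathcal L|\le2^{RN}$ and every fill-in rule of that type.

*Proof.* Choose $0<\eta<\min\{\beta,1/18\}$ with $R+h(9\eta)<R_c$. Set $\kappa=\varepsilon/8$ and $m=\lceil2/\kappa\rceil$. Fix $n$ so large that

$$e^{-2\eta^2n}<\min\{\kappa,m^{-2}\},\qquad k^{-\eta n}<\kappa.$$

*The network.* Sensors are uniform on $\{0,\dots,k-1\}$. The core contains $n$ groups of $\lceil2\log_kN\rceil$ *address agents*, which take fresh uniform states at every time, including time zero. Read as an integer modulo $N$, group $j$ names a sensor $i_j$. The tuple $I=(i_1,\dots,i_n)$ is within total variation $n/N$ of uniform.

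There are $3n+1$ further core agents, all starting at state $0$. For each $j\le n$:

- a *copy agent* moves to $x_{i_j}$;
- a *guess agent* moves to its control, which lies in $\{0,\dots,k-1\}$;
- a *flag agent* moves to its control $b_j\in\{0,1\}$.

The last agent is a *judge*. It moves to $1$ if at least $(\beta-\eta)n$ flags equal $1$ and the guess equals the copy at every such position. Otherwise it moves to $0$. The only reward is $1$ when the judge is in state $1$.

Each of these $3n+1$ agents disregards its rule with probability $\zeta=\kappa\gamma^2/(3n+1)$ and takes a uniform state instead. This makes all transition probabilities positive.

Say that round $t$ is *won* if the controls at time $t$ would pass the judge's test without this noise. A win is paid at time $t+2$. Hence the value of any policy is within $\kappa\gamma^2$ of

$$\gamma^2(1-\gamma)\sum_{t\ge0}\gamma^tP(\text{round }t\text{ is won}).\tag{2}$$

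*The optimal value.* On realization $W$, flag the positions with $i_j\in W$ and guess their observed states. The indices are distinct with probability $1-o(1)$. By Hoeffding's inequality, each round is therefore won with probability at least $1-\kappa-o(1)$, averaged over $W$. The first claim follows from (2).

*Winning requires knowledge of $W$.* Let the CP select a library policy as a function of $W$, and fix a round. Write $w_I=(w_{i_1},\dots,w_{i_n})$. We exclude three events:

1. The indices are not distinct. This has probability $o(1)$.
2. More than $(\beta+\eta)n$ of them lie in $W$. This has probability at most $\kappa+o(1)$.
3. The indices are distinct, more than $\eta n$ flagged ones lie outside $W$, and all of these are guessed correctly. The unseen states are uniform and independent of the controls, so this has probability at most $k^{-\eta n}<\kappa$.

On any remaining win, at most $\eta n$ flagged positions lie outside $W$ and at least $(\beta-2\eta)n$ lie inside. At most $3\eta n$ surviving positions are then unflagged, and so

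$$d(b,w_I)\le4\eta n.\tag{3}$$

*Few realizations fit one input.* Fix a triple $\tau=(\pi,y,s^\circ)$, where $s^\circ$ is the state of the $3n+1$ non-address core agents. Let $F_\tau(W)$ be the probability of (3) over the address and the randomization of $\pi$. Put $G_\tau=\{W:F_\tau(W)\ge\kappa\}$.

Suppose that $G_\tau$ contains $m$ realizations at pairwise distance greater than $9\eta N$. If (3) holds for two of them, their restrictions to $I$ differ in at most $8\eta n$ positions. This has probability at most $e^{-2\eta^2n}+n/N$. Inclusion–exclusion gives

$$1\ge m\kappa-\tfrac{m^2}{2}\big(e^{-2\eta^2n}+n/N\big)\ge\tfrac32-o(1),$$

a contradiction. Thus fewer than $m$ balls of radius $9\eta N$ cover $G_\tau$.

Let $G(y)$ be the union of the sets $G_\tau$ over all $\pi\in\mathcal L$ and all $k^{3n+1}$ values of $s^\circ$. By Lemma 1,

$$|G(y)|\le2^{(R+h(9\eta))N+o(N)}.\tag{4}$$

The current address is independent of $(W,y,s^\circ)$. The probability of (3) is therefore at most $\kappa+P(W\in G(y))$.

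*Counting.* Under marginal fill-in, $y$ is independent of $W$, so (4) and Lemma 1 give $P(W\in G(y))=o(1)$. Under any fill-in rule, $P(y|W)\le k^{-|W|}$. Summing over the $k^N$ values of $y$ gives

$$P\big(W\text{ typical},\,W\in G(y)\big)\le k^N\,2^{(R+h(9\eta))N}\,2^{-h(\beta)N}\,k^{-\beta N}\,2^{o(N)},$$

which is $o(1)$ in the designed case by the choice of $\eta$.

In both cases, a round is won with probability at most $3\kappa+o(1)$, uniformly over rounds, libraries, and rules. By (2), the library earns at most $(4\kappa+o(1))\gamma^2\le\varepsilon\gamma^2$. ∎

Taking $k=2$, $R=0$, and marginal fill-in shows that the two sides of (1) can differ by an arbitrarily large factor, for every $\beta$ and $\gamma$.

### 4.2 Upper Bound

The next result shows that $R_c$ is exact. For designed fill-in, the idea is to write part of a description of $W$ into the vacant entries, using random binning [9].

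**Theorem 2 (Libraries Above the Critical Rate).** Fix $\beta,\gamma,k$, and $R\ge0$ with $R>R_c$. Every sensor network with $k$-state sensors has a library of at most $2^{RN}$ policies, together with a fill-in rule in the designed case, whose gap is $o(1)$. The bound is uniform over networks.

*Proof.* Let $\pi_W^*$ be an optimal stationary policy for realization $W$. For marginal fill-in, include $\pi_W^*$ for every typical $W$ and apply Lemma 1.

For designed fill-in, let $L=\lfloor2^{RN}\rfloor$. Independently give each typical $W$ a uniform label $\ell(W)\in[L]$ and a uniform word $\phi_W$ on the coordinates outside $W$. Let $\nu_W$ be the point mass at $\phi_W$.

Say that a typical $W'$ *matches* $(\ell,y)$ if $\ell(W')=\ell$ and $y_{-W'}=\phi_{W'}$. Policy $\pi_\ell$ follows $\pi_{W'}^*$ when $W'$ is the unique match, and acts arbitrarily otherwise.

Fix a typical $W$, its label and word, and a sensor state $x_W$. Then $W$ matches $(\ell(W),y)$. Each other typical $W'$ matches with probability $k^{-(N-|W'|)}/L$. A second match therefore has probability at most

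$$p_N=2^{(h(\beta)-\delta\log k-R)N+o(N)}=o(1).$$

Policy $\pi_{\ell(W)}$ agrees with $\pi_W^*$ until the first time $T$ at which a second match occurs. The sensor draws are independent of the labels and words, so its expected loss is at most $\mathbb E\gamma^T\le p_N/(1-\gamma)$. Averaging over $W$ shows that some choice of labels and words has gap $o(1)$. ∎

Theorems 1 and 2 address Problem 1. They also show when (1) can be recovered for sensor networks. If $\log k>h(\beta)/\delta$, one policy with a designed fill-in is asymptotically optimal in every network. If $\log k<h(\beta)/\delta$, exponentially many policies are needed in some networks, whatever fill-in rule is used.

## 5 One-Layer Networks

The judge in Theorem 1 combines the outputs of other core agents. We now remove this second layer. Marginal fill-in is used throughout the section.

**Assumption 2 (One layer).** Each core agent has controls $\{-1,+1\}$. Its transition depends only on the sensors and its own control, and its reward depends only on its own state.

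### 5.1 Method

For each core agent with $\rho_c>0$, define

$$g_c(x)=\rho_c^{-1}\big(\mathbb E[r_c(s_c')|x,+1]-\mathbb E[r_c(s_c')|x,-1]\big)\in[-1,1].$$

Let $M_W$ average a function over the coordinates outside $W$. Norms and inner products are taken under $\mu$, and $\operatorname{sign}0=1$.

A control affects only the next reward of its own agent. Hence $\alpha_c=\operatorname{sign}M_Wg_c$ is optimal on realization $W$. Now consider a policy that ignores $s$, and put $f_c(y)=\mathbb E[\alpha_c|y]$. Given $x_W$, the vectors $x$ and $y$ are independent and identically distributed, so $\mathbb E[f_c(y)g_c(x)]=\langle f_c,M_Wg_c\rangle$. It follows that

$$v_W^*-v_W(\pi)=\frac\gamma2\sum_c\rho_c\big(\|M_Wg_c\|_1-\langle f_c,M_Wg_c\rangle\big).\tag{5}$$

The factor $\gamma$ reflects the delay of one step, so we call $\Gamma/\gamma$ the *loss per step*.

**Lemma 2 (Linear Policy; cf. [7], [8]).** The policy with $f_c=g_c$ loses at most $\gamma/8$ on every realization.

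*Proof.* We have $\langle g_c,M_Wg_c\rangle=\|M_Wg_c\|_2^2$, and $|z|-z^2\le1/4$ for all real $z$. Apply (5). ∎

The next policy uses a noisy description $U$ of $W$. It samples a realization consistent with $U$ and acts optimally for that sample.

**Lemma 3 (Resampling Policy).** Let $(w_i,u_i)$ be i.i.d. pairs with $P(w_i=1)=\beta$. Let $W'$ be a conditionally independent copy of $W$ given $U=(u_i)$, and put $p=P(w_i=1|w_i'=1)$. Define $\pi_U$ by $f_c=\mathbb E[\operatorname{sign}M_{W'}g_c\,|\,U]$. Then

$$\mathbb E\big[v_W^*-v_W(\pi_U)\big]\le\frac\gamma2\max_{j\ge0}\beta^{j/2}(1-p^j).$$

*Proof.* Fix $c$, and write $g=g_c$ and $\sigma=\operatorname{sign}M_{W'}g$. The orthogonal decomposition $g=\sum_{S\subseteq[N]}g_S$ satisfies $M_Wg=\sum_{S\subseteq W}g_S$ [11, Section 8.3]. Since $W$ and $W'$ have the same law,

$$\mathbb E\|M_Wg\|_1=\mathbb E\Big\langle\sigma,\sum_{S\subseteq W'}g_S\Big\rangle.$$

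The function $\sigma$ depends only on coordinates in $W'$, and $P(S\subseteq W|W')=p^{|S|}$ for $S\subseteq W'$. Hence

$$\mathbb E\langle f_c,M_Wg\rangle=\mathbb E\langle\sigma,M_Wg\rangle=\mathbb E\Big\langle\sigma,\sum_{S\subseteq W'}p^{|S|}g_S\Big\rangle.$$

By Cauchy–Schwarz and orthogonality, the difference is at most

$$\Big(\sum_S\beta^{|S|}(1-p^{|S|})^2\|g_S\|_2^2\Big)^{1/2}.$$

Now use $\sum_S\|g_S\|_2^2\le1$ and (5). ∎

### 5.2 Performance

From here through Corollary 1, let $\beta\ge1/2$. For $0\le R<h(\beta)$, define $D=D(R)\in(0,\delta]$ by

$$h(D)=h(\beta)-R.$$

This is the smallest fraction of errors with which $W$ can be described using $RN$ bits. The lower bound needs a stronger fact: the description errors must also behave independently on a few random coordinates. We obtain this by the pinning argument of [12], [13].

**Lemma 4 (Parities Under a Short Description).** Let $J$ be a function of $W$ with at most $2^{RN+o(N)}$ values. Fix $n\ge1$, and let $I=(i_1,\dots,i_n)$ be i.i.d. uniform indices, independent of $W$. With $\xi_i=(-1)^{w_i}$,

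$$\limsup_{N\to\infty}\ \mathbb E\,\Big|\mathbb E\Big[\prod_{j\le n}\xi_{i_j}\,\Big|\,J,I\Big]\Big|\le(1-2D)^n.$$

*Proof.* Extend the indices to an infinite i.i.d. sequence, and define

$$Z_m=\big(J,(i_j,w_{i_j})_{j\le m}\big),\qquad H_m=H(w_{i_{m+1}}\,|\,i_{m+1},Z_m),$$

with entropy measured in nats. The numbers $H_m$ lie in $[0,1]$ and are nonincreasing. For any fixed integer $Q\ge1$, some $m<nQ$ therefore satisfies $H_m-H_{m+n}\le1/Q$.

Replace $I$ by $(i_{m+1},\dots,i_{m+n})$, which does not change the quantity to be bounded. Given $(Z_m,I)$, compare the joint law of $w_I$ with the product of its marginals. By the chain rule, their expected relative entropy is

$$\sum_{j=0}^{n-1}(H_m-H_{m+j})\le n/Q.$$

Put $b=N^{-1}\sum_i|\mathbb E[\xi_i|Z_m]|$. The inequalities of Jensen and Pinsker give

$$\mathbb E\,\Big|\mathbb E\Big[\prod_{i\in I}\xi_i\,\Big|\,J,I\Big]\Big|\le\mathbb E\,\Big|\mathbb E\Big[\prod_{i\in I}\xi_i\,\Big|\,Z_m,I\Big]\Big|\le\mathbb E\,b^n+\sqrt{2n/Q},\tag{6}$$

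where products count repeated indices with multiplicity.

Let $\widehat W$ be the coordinatewise most likely value of $W$ given $Z_m$. Then

$$\mathbb E[d(W,\widehat W)|Z_m]=N(1-b)/2.$$

There are at most $2^{RN+o(N)}(2N)^{nQ}$ possible values of $\widehat W$. For any $0<D'<D$ we have $R+h(D')<h(\beta)$, so Lemma 1 gives $P(d(W,\widehat W)\le D'N)=o(1)$. The conditional probability of this event given $Z_m$ then tends to zero in probability. Thus $b\le1-2D'+o(1)$ with probability $1-o(1)$. Substitute into (6), and let $D'\uparrow D$ and $Q\to\infty$. ∎

Let $\Lambda_N(L)$ be the supremum, over one-layer networks with $N$ sensors, of the smallest loss per step of a library with at most $L$ policies. Define

$$\psi(\theta)=\max_{0\le a\le1}\big(a-a^{1+\theta}\big).$$

**Theorem 3 (Size and Loss in One-Layer Networks).** Let $\beta\in[1/2,1)$, $0\le R<h(\beta)$, and $L_N=2^{RN+o(N)}\ge1$. Then

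$$\frac{D}{8\delta}\le\frac12\psi\Big(\frac D\delta\Big)\le\liminf_{N\to\infty}\Lambda_N(L_N)\le\limsup_{N\to\infty}\Lambda_N(L_N)\le\min\Big\{\frac18,\ 0.54\,\frac D\delta\Big\}.$$

The lower bound holds with binary sensors and a single binary core agent.

*Proof.* The first inequality follows by taking $a=1/2$ and using $1-2^{-\theta}\ge\theta/2$ on $[0,1]$.

*Lower bound.* Fix $\lambda>0$, and let each sensor equal $1$ with probability $\lambda/N$. The core agent has reward $s\in\{0,1\}$ and transitions

$$P(s'=1|x,\alpha)=\frac{1+\alpha g(x)}2,\qquad g(x)=\Big(1-\frac1N\Big)(-1)^{\sum_ix_i}.\tag{7}$$

The CP must thus guess the parity of a number of rare events. We have

$$M_Wg(y)=a_W\,\chi_W(y),\qquad a_W=\Big(1-\frac1N\Big)\Big(1-\frac{2\lambda}N\Big)^{N-|W|},\qquad \chi_W(y)=\prod_{i:\,y_i=1}\xi_i.$$

The factor $a_W$ is bounded and converges in probability to $a=e^{-2\lambda\delta}$. Hence $\mathbb E\|M_Wg\|_1\to a$.

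Given $W$, the current core state is independent of the current $(x,y)$. A policy therefore does no better than the better of the two policies obtained by freezing its argument $s$. After doubling the library, we may assume that all its policies ignore $s$.

Let $J=J(W)$ index the selected policy, with mean control $f_J$. For $y\sim\mu$ independent of $W$,

$$\mathbb E\langle f_J,M_Wg\rangle\le a\,\mathbb E\,\big|\mathbb E[\chi_W(y)|J,y]\big|+o(1).$$

The number of ones in $y$ converges in total variation to a Poisson variable with mean $\lambda$. Given that there are $n$ ones, their positions form a uniform $n$-set. Replacing these positions by $n$ i.i.d. indices costs $o(1)$. Lemma 4 now gives

$$\limsup_{N\to\infty}\mathbb E\langle f_J,M_Wg\rangle\le a\sum_{n\ge0}e^{-\lambda}\frac{\lambda^n}{n!}(1-2D)^n=a\,e^{-2\lambda D}=a^{1+D/\delta}.$$

By (5), the loss per step is at least $\frac12(a-a^{1+D/\delta})-o(1)$. Varying $\lambda$ gives every $a\in(0,1)$, which proves the lower bound.

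*Upper bound.* Lemma 2 gives $1/8$, which settles the case $R=0$. For $R>0$, fix $D'\in(D,\delta)$. Let $u_i$ be Bernoulli with mean $(\beta-D')/(1-2D')$, and obtain $w_i$ by flipping $u_i$ with probability $D'$. Then $w_i$ has mean $\beta$, and the mutual information of the pair is $h(\beta)-h(D')<R$.

In Lemma 3, this choice gives $1-p=D'(1-D')/\beta$. The loss per step of $\pi_U$ is therefore at most

$$\frac{D'}{2\beta}\max_{j\ge0}j\beta^{j/2}\le\frac{D'}{e\,\beta\ln(1/\beta)}\le\frac{D'}{(e\ln2)\,\delta}\le0.54\,\frac{D'}\delta.\tag{8}$$

Here $\beta\ln(1/\beta)\ge\delta\ln2$ holds on $[1/2,1]$ by concavity.

It remains to keep only $L_N$ of the policies $\pi_U$, which we do by standard rejection sampling. Choose $R'$ strictly between $h(\beta)-h(D')$ and $R$. Put $K=2^{R'N}$ and $\omega(W,u)=P(U=u|W)/P(U=u)$. Draw $L_N$ independent candidates from the law of $U$. Given $W$, accept a candidate $u$ with probability $\omega(W,u)/K$ if this is at most one, and reject it otherwise.

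Each candidate is accepted with probability $q(W)/K$, where $q(W)=P(\omega(W,U)\le K|W)$. The law of large numbers gives $\mathbb Eq(W)\to1$. Since $L_N/K\to\infty$, some candidate is accepted with probability $1-o(1)$. The first accepted candidate has the law of $U$ given $W$, conditioned on $\omega\le K$. Its joint law with $W$ is thus within total variation $o(1)$ of that of $(U,W)$.

Losses are bounded, so some fixed set of candidates achieves (8) up to $o(1)$, uniformly over networks. Let $D'\downarrow D$ to finish. ∎

**Corollary 1 (Threshold at One Eighth).** Let $\beta\in[1/2,1)$. If $\log L_N=o(N)$, then $\Lambda_N(L_N)\to1/8$. To guarantee a loss per step of $\varepsilon\in(0,1/8)$ in all one-layer networks for large $N$, no rate below $h(\beta)-h(8\varepsilon\delta)$ suffices, and every rate above $h(\beta)-h(1.8\,\varepsilon\delta)$ does.

*Proof.* At $R=0$ we have $D=\delta$, and both ends of Theorem 3 equal $1/8$. The other claims follow by solving its linear bounds for $D$. ∎

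Theorem 3 and Corollary 1 address Problem 2. One policy guarantees a loss of $1/8$, and every fixed improvement has an exponential cost in the worst case.

### 5.3 Suboptimality of the Earlier Robust Policies

Two single policies are suggested by [1]. The first optimizes the robust MDP, which keeps the original transitions and scales each reward by its agent's survival probability. In a sensor network this is the pre-dropout MDP, with optimal policy $f_c=\operatorname{sign}g_c$. The second is the mixture $f_c=\mathbb E_W\operatorname{sign}M_Wg_c$ of the optimal policies of all realizations [1, Theorem 3].

**Theorem 4 (Loss of the Two Robust Policies).** Let $\beta\in(0,1)$, and consider one-layer networks.

(a) The worst-case loss per step of the robust MDP policy tends to $1/4$ as $N\to\infty$.

(b) The loss per step of the mixture is always at most $1/(3\sqrt3)$. In the worst case it is at least $\psi(2\beta)/2-o(1)$, and $\psi(2\beta)/2\to1/(3\sqrt3)$ as $\beta\to1$.

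*Proof.* (a) Fix $c$, $W$, and $x_W$, and put $z=M_Wg_c$ and $q=M_W\mathbf 1\{g_c\ge0\}$. Then $-(1-q)\le z\le q$. The contribution to (5), apart from the factor $\gamma\rho_c$, is $\frac12(|z|-(2q-1)z)$. This equals $z(1-q)$ if $z\ge0$ and $|z|q$ otherwise, so it is at most $q(1-q)\le1/4$.

For the matching example, use the core agent of (7) with uniform binary sensors. Let $g$ equal $1-1/N$ on inputs of even parity and $-1/N$ on the rest. Whenever some sensor drops out, $q=1/2$ and $z=1/2-1/N$, so the loss tends to $1/4$.

(b) Apply Lemma 3 with $U$ constant, so that $p=\beta$. With $a=\beta^{j/2}$, its bound per step is at most $\frac12\max_{0\le a\le1}(a-a^3)=1/(3\sqrt3)$.

For the lower bound, use network (7). The mixture is $f=\mathbb E\chi_{W'}$ with $W'$ independent of $W$. Since $d(W,W')/N\to2\beta\delta$ in probability,

$$\mathbb E\langle f,M_Wg\rangle=\mathbb E\big[a_W(1-2\lambda/N)^{d(W,W')}\big]\to a^{1+2\beta},$$

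where $a=e^{-2\lambda\delta}$. Apply (5) and maximize over $a$. ∎

For $\beta\ge1/2$, the worst-case loss of the robust MDP policy is thus twice the best possible. The linear policy of Lemma 2 attains the best constant without using $\beta$.

## 6 Numerical Examples

The table evaluates the bounds above at two survival probabilities. An exponent $R$ corresponds to $2^{RN}$ policies in the worst case.

| Quantity | $\beta=0.5$ | $\beta=0.9$ |
|---|---|---|
| Exponent, marginal fill-in | $1$ | $0.469$ |
| Exponent, designed fill-in, $k=2$ | $0.5$ | $0.369$ |
| One policy suffices asymptotically, designed fill-in | $k\ge5$ | $k\ge26$ |
| Exponentially many are needed, designed fill-in | $k\le3$ | $k\le25$ |
| Exponent for loss $1/16$, one layer, marginal fill-in | $0.18$ to $0.69$ | $0.18$ to $0.39$ |

## 7 Conclusion

A single robust policy cannot in general replace the optimal policies of the dropout realizations. For sensor networks, the worst-case number of stationary policies has exponent $h(\beta)$ under marginal fill-in. A designed fill-in lowers this exponent by exactly $(1-\beta)\log k$, until it reaches zero. For one-layer networks with marginal fill-in and $\beta\ge1/2$, the sharp asymptotic guarantee for one policy is $1/8$ per step, and improving it takes exponentially many.

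Two questions remain for one-layer networks. The bounds in Theorem 3 meet at $R=0$ but otherwise leave a factor of less than $4.4$. For $\beta<1/2$, Lemma 2 still applies, but we have not determined the optimal constant.
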